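\documentclass[reprint,amsmath,amssymb,aps,pre,onecolumn]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ha}{h_{\mathrm{alg}}}
\newcommand{\hg}{h_{\mathrm{gs}}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Sharp Threshold of Stable Algorithms for the Constraint-Relaxed Minimum Vertex Cover Problem in Random Graphs of Large Mean Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The best energy attainable by noise-stable algorithms is determined for the minimum vertex cover problem with a penalty $\gamma$ per uncovered edge on Erd\H{o}s-R\'enyi graphs of mean degree $c$. The result is rigorous, asymptotic in large $\gamma c$, and uniform in $0<\gamma\le1$. The threshold is attained by one zero-temperature sweep in which the penalty coefficient at time $t\in(0,1]$ is $\gamma/t$. Beyond it, every algorithm has exponentially small probability of succeeding with an output that survives the resampling of a small fixed fraction of the graph. This excludes normalized polynomials of degree $o(N)$, and adaptive-penalty and exchange Monte Carlo methods that run for a small multiple of $\ln N$ sweeps with $N^{1/3}$ bits of arbitrary global control. The ground-state energy is also obtained. The attainable fraction of the optimal energy gain increases strictly from $1/2$ to $1$ as the constraints are relaxed, with the crossover at $\gamma$ of order $1/\ln c$. On this scale we derive the limiting free energy and show that relaxation lowers the critical temperature. The threshold lies strictly inside a range of energies at which no stable algorithm can sample the equilibrium states.
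\end{abstract}

\maketitle

\section{Introduction}

Many solvers for combinatorial optimization, including annealers and Ising machines, accept only an unconstrained energy function. Constraints enter through penalty terms~\cite{Lucas}, whose coefficients are chosen by the user and are often changed during the search. It is therefore a basic question how the quality of the reachable solutions depends on these coefficients, and how they are best scheduled.

Dote and Hukushima~\cite{DH} studied the penalty method for the minimum vertex cover (MVC) problem on Erd\H{o}s-R\'enyi (ER) graphs with $N$ vertices and mean degree $c$, extending the replica analysis of Ref.~\cite{WH}. They found that a smaller penalty coefficient $\gamma$ enlarges the replica-symmetric region and lowers the critical temperature, and they read this as evidence that relaxation makes the problem easier. They named the effect of relaxation on the solution time as the final aim, with adaptive penalties and exchange Monte Carlo~\cite{HN} in view. An equilibrium calculation, however, does not decide which energies an algorithm can reach.

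For hard constraints and large $c$, the situation is well understood. The optimum leaves about $2N\ln c/c$ vertices uncovered~\cite{Frieze}, and the greedy algorithm finds half as many. The solution space shatters at that size~\cite{CE}. The overlap-gap method of Gamarnik and Sudan~\cite{GS} was developed to show that the factor $1/2$ is optimal for local algorithms by Rahman and Vir\'ag~\cite{RV}, and for low-degree polynomials by Wein~\cite{Wein}. Huang and Sellke~\cite{HS} strengthened this to vanishing success probability at degree $o(N)$. The same factor was recently found for induced matchings~\cite{DKMMW}. These proofs rest on the fact that a feasible set above the threshold has very few feasible extensions.

With a finite penalty, a vertex can always be added at some price, and the threshold becomes an integral of marginal gains. Such integrals appear in the greedy algorithms of Das Sarma, Deshpande, and Kannan for dense subgraphs~\cite{DDK} and of Gamarnik and Li for Gaussian submatrices~\cite{GL}. The standard tool for matching them is the branching overlap gap property. It gives sharp bounds for Lipschitz algorithms in spin glasses~\cite{HSbranch}, and Bhamidi, Gamarnik, and Gong~\cite{BGG} used it to show that the Gamarnik-Li algorithm is optimal among online algorithms. Combining this tool with strong low-degree hardness was posed as a problem in Ref.~\cite{HS}. On the static side, largest sparse induced subgraphs of random graphs were studied in Refs.~\cite{KM,FKM}.

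The purpose of this study is to determine the threshold of the relaxed MVC problem for all stable algorithms, over the whole range in which $\gamma c$ is large. Our argument uses no branching structure. We show that every state beyond the threshold contains a \emph{frozen core}, a set in which every vertex feels an atypically strong field. A core need not be unique, and it need not vary continuously with the graph. However, the subsets of a state fall into a bounded number of types according to the fields they create. This is enough to follow a core along a chain of perturbed graphs, where Wein's counting argument and the reversibility idea of Huang and Sellke apply.

The paper is organized as follows. Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:gs} treats the ground state, and Sec.~\ref{sec:sweep} analyzes the penalty schedule. Section~\ref{sec:stab} proves the bound for stable algorithms. Section~\ref{sec:mc} treats finite temperatures and Monte Carlo methods, and Sec.~\ref{sec:concl} concludes. Three derivations are given in the appendices.

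\section{Model and main results}\label{sec:model}

\subsection{MVC problem with a penalty}

Let $G$ be the ER graph on $\{1,\dots,N\}$ with edge probability $p=c/N$ and adjacency matrix $(c_{uv})$. We describe a state by its set $S$ of uncovered vertices, and write $V(S)$ for the number of edges inside $S$. The energy of Ref.~\cite{DH} is $N-H(S)$, where
\begin{equation}
H(S)=|S|-\gamma V(S)
\end{equation}
is the \emph{gain} over the fully covered state. We take $0<\gamma\le1$. The case $\gamma=1$ also represents larger coefficients and hard constraints, because covering one end of each violated edge gives a feasible state of gain at least $|S|-V(S)$.

The parameters $c$ and $\gamma$ are fixed as $N\to\infty$, and ``w.h.p.'' means with probability tending to one in this limit. The natural scales are
\begin{equation}
\ell=\ln(\gamma c),\qquad \theta=\gamma\ell,\qquad n=\frac{\ell}{p}=\theta Ne^{-\ell},\qquad
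\sigma=\sqrt{1+1/\theta},\qquad m=\lceil 64\sigma^2n\rceil .
\end{equation}
Gains are measured in units of $n$, and $m$ bounds the size of all relevant sets. Note that $\theta\le\ell$ and $\theta\sigma^2=1+\theta$.

\subsection{Threshold functions}

Define a function $s(k)$, with $s(0)=1$, through a parameter $\lambda>0$ by
\begin{equation}
k=\frac{1}{e^\lambda-1-\lambda},\qquad s=ke^\lambda=1+k+k\lambda=\frac1{J(\lambda)},\qquad J(\lambda)=1-(1+\lambda)e^{-\lambda}.
\label{eq:curve}
\end{equation}
Equivalently, $s(k)$ is the root $s>k$ of $\varphi(k;s)=1$, where $\varphi(k;s)=s-k-k\ln(s/k)$ is the Poisson rate function. Informally, a set can grow to size $s(k)n$ before the vertices with at most $k\ell$ neighbors in it become too rare. We put $s^{-1}(u)=0$ for $0\le u\le1$. The two thresholds are
\begin{equation}
\ha(\theta)=\int_0^1s(x/\theta)\,dx,\qquad
\hg(\theta)=2\max_{0\le x\le1}(1-x)\,s(x/\theta).
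\end{equation}
The first is the area under a curve, and the second is twice the area of the largest rectangle under the same curve.

Since $s'(k)=\lambda/(1-e^{-\lambda})$, the function $d(k)=s(k)-k$ is positive, increasing, and concave. From $k\lambda^2\le2$ we get $d(k)\le1+\sqrt{2k}$, and hence $s(k)\le2(1+k)$. For $a>0$, the number $a\,d(k/a)$ lies between $d(k)$ and $a\,d(k)$. Therefore
\begin{equation}
\bigl|a\,s\bigl(x/(a\theta)\bigr)-s(x/\theta)\bigr|\le2|a-1|\sigma\qquad(0\le x\le1).
\label{eq:rescale}
\end{equation}

\subsection{Stable algorithms and the main theorem}

An algorithm is any measurable map $S(G,\omega)$, where $\omega$ is an independent random seed. Its running time is not restricted. A \emph{$\tau$-perturbation} $G'$ of $G$ is obtained by resampling each $c_{uv}$ independently with probability $\tau$. We use the same seed for both graphs and omit it from the notation.

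An algorithm is \emph{stable} if, for some sequence $\tau\to0$ with $N\tau\to\infty$, we have $|S(G)\triangle S(G')|/N\to0$ in probability. This is a weak requirement. The number of modified edges may diverge arbitrarily slowly, whereas for $N\tau\to0$ one would have $G'=G$ w.h.p.

The \emph{penalty sweep} starts from $S=\emptyset$ and visits $i=1,\dots,N$ once. It uncovers vertex $i$ if this does not increase the energy with the coefficient
\begin{equation}
\gamma_i=\gamma N/i .
\end{equation}
It runs in linear time, and its schedule does not depend on $c$.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\ell_0$ such that the following hold for all $c$ and $\gamma\in(0,1]$ with $\ell\ge\ell_0$.

(a) W.h.p., $|\max_SH(S)-\hg(\theta)n|\le\eps\sigma n$.

(b) The penalty sweep is stable, and w.h.p.\ its gain is at least $(\ha(\theta)-\eps\sigma)n$.

(c) The gain of every stable algorithm is w.h.p.\ less than $(\ha(\theta)+\eps\sigma)n$. More precisely, there are $\zeta,\kappa,\tau_0,C_0>0$, depending only on $\eps$, such that for large $N$, every algorithm and every $\tau\le\tau_0$ satisfy
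\begin{equation}
\Prob\Bigl(H(S(G))\ge(\ha(\theta)+\eps\sigma)n\ \text{ and }\ |S(G)\triangle S(G')|\le\zeta m\Bigr)\le C_0e^{-\kappa\tau m\ell}.
\label{eq:chaos}
\end{equation}
\end{theorem}

The effect of relaxation is described by the following statement, proved in Appendix~\ref{app:ratio}.

\begin{proposition}\label{prop:ratio}
The ratio $\ha(\theta)/\hg(\theta)$ is strictly decreasing in $\theta$. It tends to $1$ as $\theta\to0$ and to $1/2$ as $\theta\to\infty$. As $\theta\to0$,
\begin{equation}
\ha=\frac1{2\theta}+\Bigl(\frac{2\sqrt2}{3}+o(1)\Bigr)\theta^{-1/2},\qquad
\hg=\frac1{2\theta}+(1+o(1))\,\theta^{-1/2}.
\label{eq:small}
\end{equation}
\end{proposition}

Thus a fixed $\gamma$, however small, leaves the factor $1/2$ unchanged as $c\to\infty$. The gap starts to close when $\gamma$ is of order $1/\ln c$. The term $1/(2\theta)$ is the gain of the best set chosen without looking at the graph. The error $\eps\sigma$ in Theorem~\ref{thm:main} is small enough to resolve the next term. For $1/c\ll\gamma\ll1/\ln c$, the best stable algorithms therefore obtain asymptotically the fraction $2\sqrt2/3$ of the graph-dependent part of the optimum.

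\section{Ground-state properties}\label{sec:gs}

This section proves Theorem~\ref{thm:main}(a) by first and second moments.

\subsection{Upper bound}

Sets of size $j<n/(2\theta)$ have gain at most $j\le\hg n$, because $\hg\ge s(1/(2\theta))$. For $j\ge n/(2\theta)$ we have $\binom Nj\le e^{j(\ell+2)}$. Put $a=1+3/\ell$ and $k=s^{-1}(j/(2an))$. If $k>0$, then $pj=2a\ell s$, with $s$ and $\lambda$ as in Eq.~(\ref{eq:curve}). The Chernoff bound gives, for $|S|=j$,
\[
\Prob\Bigl(p\tbinom j2-V(S)\ge ja\ell(s-k)\Bigr)
\le e^{-ja\ell[\lambda(s-k)-s(e^{-\lambda}-1+\lambda)]}=e^{-j(\ell+3)} .
\]
Hence w.h.p.\ all these sets satisfy $V(S)\ge ja\ell k-c/2$, which is trivial when $k=0$. With $x=a\theta k$, their gain is at most $2an(1-x)s(x/(a\theta))+c$. By Eq.~(\ref{eq:rescale}), this is at most $(\hg+12\sigma/\ell)n+c$.

\subsection{Lower bound}

The following lemma is proved in Appendix~\ref{app:second}.

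\begin{lemma}\label{lem:second}
Fix $\eta\in(0,1/2)$ and $\Lambda\ge1$, and let $\ell$ be sufficiently large in terms of them. Suppose that $0<\lambda\le\Lambda$, $1\le u\le\Lambda\sigma^2$, and $uJ(\lambda)\le2(1-\eta)$. Put $j=\lfloor un\rfloor$, $\Delta=j\sqrt u\,\ell^{3/4}$, and $Z_j=\sum_{|S|=j}e^{-\lambda V(S)}$. Then w.h.p.
\[
\min_{|S|=j}V(S)\le\tfrac12pj^2e^{-\lambda}+O(\Delta),\qquad \ln Z_j\ge\ln\E Z_j-O(\Delta),
\]
with constants that depend only on $\Lambda$.
\end{lemma}

Choose $\theta_0\ge1$ with $s(1/\theta_0)\le1+\eps/4$. If $\theta>\theta_0$, then $\hg\le2+\eps/2$. By Frieze's theorem~\cite{Frieze}, for large $c$ there is w.h.p.\ an independent set of size at least $(2-\eps/2)N\ln c/c$. This suffices, since $\ln c\ge\ell$.

Let $\theta\le\theta_0$, and let $x=\theta k$ be the maximizer in $\hg$. Since $s/s'=k+1/\lambda$, it satisfies $1/\theta=2k+1/\lambda$. Its parameter $\lambda$ is therefore bounded in terms of $\theta_0$. Put $a=1-\eta$, and apply Lemma~\ref{lem:second} with $u=2a\,s(k/a)\le4\sigma^2$ and with the smaller value of $\lambda$ that belongs to $k/a$. We obtain a set with $\gamma V(S)\le jx+O(\gamma\Delta)$. Here $\gamma\Delta=O((1+\theta_0)\ell^{-1/4}\sigma n)$, and $j(1-x)\ge(\hg-4\eta\sigma)n-1$ by Eq.~(\ref{eq:rescale}). Taking $\eta$ small and then $\ell$ large proves part (a).

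\section{Sweep with a decreasing penalty coefficient}\label{sec:sweep}

Here we prove the gain bound in Theorem~\ref{thm:main}(b). The stability of the sweep is shown in Sec.~\ref{sec:adaptive}.

Let $S_i$ be the set after step $i$. Vertex $i$ is accepted when it has at most $i/(\gamma N)$ neighbors in $S_{i-1}$, and it then increases $H$ by at least $1-i/N$. Hence
\begin{equation}
H(S_N)\ge\sum_{i\in S_N}\Bigl(1-\frac iN\Bigr)=\frac1N\sum_{i=0}^{N-1}|S_i| .
\label{eq:area}
\end{equation}
Fix a small $\eta>0$ and put $a=1-\eta$. We compare $|S_i|$ with $j(i/N)$, where $j(x)=an\,s(x/(a\theta))$.

First we bound the acceptance probability. The numbers $z=x/\gamma$ and $y=pj(x)$ satisfy
\[
\varphi(z;y)=a\ell,\qquad y\le a\ell+z+\sqrt{2z\ell},\qquad \sqrt z\ln(y/z)\le\sqrt{2\ell}.
\]
We claim that a Poisson variable of mean $y$ is at most $z$ with probability at least $e^{-a\ell-3\sqrt\ell-4}$. For $z<4$, the mass $e^{-y}$ at zero suffices. For $z\ge4$, the interval $[z-\sqrt z,z]$ contains at least $\sqrt z/2$ integers $r$. By Stirling's formula each has mass at least $e^{-\varphi(r;y)}/(e\sqrt z)$, and
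\[
\varphi(r;y)\le a\ell+\sqrt z\ln\frac{y}{z-\sqrt z}\le a\ell+\sqrt{2\ell}+2 .
\]
This proves the claim.

Given the past, the number of neighbors of $i$ in $S_{i-1}$ is binomial with parameters $|S_{i-1}|$ and $p$. It is within total variation distance $O(1/N)$ of the Poisson law with the same mean. So for large $\ell$, vertex $i$ is accepted with probability at least $\pi_0=e^{-(1-\eta/2)\ell}$ whenever $|S_{i-1}|\le j(i/N)$. We couple the sweep with independent Bernoulli variables $\xi_i$ of mean $\pi_0$, in such a way that $\xi_i=1$ forces acceptance in that case.

Put $x_*=\theta e^{-\eta\ell/4}$. For $x\ge x_*$ we have $j(x)/(xN)\le2e^{-\ell}(1+\theta/x)\le\pi_0/2$. Concavity then gives $j(x)-j(x')\le(x-x')N\pi_0/2$ for $0\le x'\le x$. For $i\ge x_*N$, let $i_0\le i$ be the last step with $|S_{i_0-1}|>j(i_0/N)$, or $i_0=0$ if there is none. In both cases,
\[
j(i/N)-|S_i|\le\sum_{i_0<r\le i}\Bigl(\frac{\pi_0}2-\xi_r\Bigr)\le\max_{0\le i'\le i}\sum_{i'<r\le i}\Bigl(\frac{\pi_0}2-\xi_r\Bigr).
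\]
Since $\E e^{\pi_0/2-\xi_r}\le1$, the maximal inequality shows that this nonnegative maximum has mean at most $1$. By Eq.~(\ref{eq:area}), w.h.p.\ $H(S_N)\ge\int_{x_*}^1j(x)\,dx-o(N)$. Finally, $\int_0^{x_*}j\le4x_*n\le\eta n$ for large $\ell$, and $\int_0^1j\ge(\ha-2\eta\sigma)n$ by Eq.~(\ref{eq:rescale}). Any $\eta\le\eps/4$ gives the bound.

\section{Stability analysis of algorithms}\label{sec:stab}

In this section we prove Theorem~\ref{thm:main}(c). The argument uses only an exponential moment bound, so we give it for a general random matrix and return to the graph at the end.

\subsection{Frozen cores}

Until Sec.~\ref{sec:apply}, $m<N$ is an arbitrary positive integer and $L=\ln(N/m)$. Let $W$ be a symmetric $N\times N$ matrix with zero diagonal. Its entries above the diagonal are independent, identically distributed, and centered, and they satisfy
\begin{equation}
\psi(\lambda):=\ln\E e^{\lambda W_{12}}\le\frac Lm\lambda^2e^{|\lambda|}\qquad(\lambda\in\mathbb R).
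\label{eq:mgf}
\end{equation}
Perturbations $W'$ are defined by resampling entries. Write
\[
W(A,B)=\sum_{u\in A,\,v\in B}W_{uv},\qquad W(C)=\tfrac12W(C,C),\qquad
\|W\|=\max_{|A|,|B|\le m}\frac{|W(A,B)|}{mL}.
\]
The marginal field of a set of size $j$ is
\begin{equation}
g(j)=\inf_{\lambda>0}\frac{L+j\psi(\lambda)}{\lambda}.
\end{equation}
This function is concave and nondecreasing, with $g(0)=0$ and $g(m)<4L$. For $|D|\le m$ and $v\notin D$,
\begin{equation}
\Prob\bigl(W(v,D)\ge g(|D|)+\eps L/2\bigr)\le e^{-(1+\eps/8)L}.
\label{eq:tail}
\end{equation}
Indeed, if $y=(L+|D|\psi(\lambda))/\lambda$, then $\lambda\ge L/y$. The Chernoff bound at a level $x>y$ is thus at most $e^{-L-(x-y)L/y}$, and we let $y$ tend to $g(|D|)$.

We call $C$ an \emph{$\eps$-core} of $W$ if
\begin{equation}
|C|\le m,\qquad W(C)\ge\eps mL,\qquad W(v,C)\ge g(|C|)+\eps L\quad\text{for all }v\in C .
\end{equation}

\begin{lemma}\label{lem:peel}
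If $|S|\le m$ and $W(S)\ge\sum_{i=1}^{|S|}g(i)+2\eps mL$, then $S$ contains an $\eps$-core.
\end{lemma}

\begin{proof}
Let $C\subset S$ maximize $W(C)-\sum_{i=1}^{|C|}g(i)-\eps L|C|$. The maximum is at least $\eps mL$, and it cannot be increased by deleting a vertex.
\end{proof}

\begin{theorem}\label{thm:core}
For every $\eps\in(0,1)$ there are $L_0,\zeta,\kappa,\tau_0,C_0>0$ with the following property. If Eq.~(\ref{eq:mgf}) holds, $L_0\le L\le m$, and $\tau\le\tau_0$, then every algorithm with outputs of size at most $m$ satisfies
\[
\Prob\bigl(S(W)\text{ contains an $\eps$-core of }W\ \text{ and }\ |S(W)\setminus S(W')|\le\zeta m\bigr)\le C_0e^{-\kappa\tau mL}.
\]
\end{theorem}

We need the following estimates, which are proved in Appendix~\ref{app:uniform}. Part (iii) provides the bounded number of types.

\begin{lemma}\label{lem:uniform}
For every $\eta\in(0,1)$ there are $\alpha=\alpha(\eta)\in(0,\eta]$ and an integer $M(\eta)$ with the following properties. First, $|g(i)-g(j)|\le\eta L$ whenever $|i-j|\le\alpha m$. Second, let $\mu\in(0,1]$, and let $L\le m$ be large in terms of $\eta$ and $\mu$. Then each of the following fails with probability at most $2e^{-\mu mL}$.

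(i) $|W(A,B)|\le\eta\mu mL$ whenever $|A|\le\min(\alpha,\mu)m$ and $|B|\le\mu m$.

(ii) $\|W-W'\|\le\eta$, where $W'$ is a $\tau$-perturbation with a given $\tau\le\alpha$.

(iii) For every $S$ with $|S|\le m$, the subsets of $S$ can be divided into $M(\eta)$ types such that any $C,C'$ of the same type satisfy $\bigl||C|-|C'|\bigr|\le\eta m$ and $|W(A,C)-W(A,C')|\le\eta mL$ for all $A\subset S$.
\end{lemma}

\subsection{Following a core along a chain of instances}

We begin the proof of Theorem~\ref{thm:core}. By conditioning on the seed, we may assume that the algorithm is deterministic. Let $q$ be the probability in the theorem. We may also assume $\tau mL\ge1$, since otherwise the bound is trivial for $C_0\ge e^\kappa$. Set
\[
\delta=\alpha(\eps/8),\quad \eta=\frac{\eps\delta}{100},\quad \tau_0=\alpha(\eta),\quad \zeta=\frac{\alpha(\eta)}3,\quad M=M(\zeta),
\]
\[
K=\Bigl\lceil\frac{60}{\eps\delta}\Bigr\rceil,\qquad t_0=\Bigl\lceil\frac{\ln(1/\tau_0)}\tau\Bigr\rceil,\qquad T=2Kt_0 .
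\]
The constant $L_0$ is taken large in terms of $\eps$.

For each $W$, assign a type in $\{1,\dots,M\}$ to every subset of $S(W)$. We use the first assignment, in a fixed order, that has the property in Lemma~\ref{lem:uniform}(iii) with accuracy $\zeta$. If there is none, we use the constant assignment.

Let $W_0,\dots,W_T$ be the stationary chain in which each matrix is a $\tau$-perturbation of the previous one. Let $\iota_t$ be independent uniform labels in $\{1,\dots,M\}$. Then $X_t=(W_t,\iota_t)$ is a reversible Markov chain. A set $C$ \emph{links} $X_{t-1}$ and $X_t$ if it is an $\eps$-core of $W_{t-1}$ or of $W_t$ and, for both $r=t-1$ and $r=t$,
\[
|C\setminus S(W_r)|\le\zeta m,\qquad C\cap S(W_r)\text{ has type }\iota_r .
\]
This relation is symmetric. On the event in the theorem, at least one pair of labels produces a link. Hence $X_0$ and $X_1$ are linked with probability at least $q/M^2$.

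Let $\mathcal L$ be the event that all $T$ consecutive pairs are linked. The operator
\[
\mathcal Kf(X_0)=\E[\mathbf 1\{X_0,X_1\text{ linked}\}f(X_1)\mid X_0]
\]
is self-adjoint. Since $T$ is even, Jensen's inequality for its spectral measure gives
\begin{equation}
\Prob(\mathcal L)=\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T\ge(q/M^2)^T .
\label{eq:jensen}
\end{equation}
This use of reversibility follows Ref.~\cite{HS}. The labels remove the need for a continuous choice of the core.

Let $C_t$ be the first set linking $X_{t-1}$ and $X_t$, or $\emptyset$ if there is none. Let $\mathcal R$ be the event that the following hold along the whole chain:
\begin{itemize}
\item each $W_t$ satisfies Lemma~\ref{lem:uniform}(i) for the three parameter pairs $(\eps/8,\delta)$, $(\eps/8,1)$, and $(\eta,1)$;
\item each $W_t$ satisfies Lemma~\ref{lem:uniform}(iii) with accuracy $\zeta$;
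\item $\|W_t-W_{t+1}\|\le\eta$.
\end{itemize}
Then $\Prob(\mathcal R^c)\le10(T+1)e^{-\delta mL}$.

On $\mathcal L\cap\mathcal R$, each core feels a strong field from the previous one. Precisely, for $1\le t<T$,
\begin{equation}
W_t(A,C_t)\ge|A|\bigl(g(|C_t|)+\eps L\bigr)-7\eta mL\qquad\text{for all }A\subset C_{t+1}.
\label{eq:field}
\end{equation}
To see this, write $S=S(W_t)$. Intersecting one argument with $S$ removes at most $\zeta m$ vertices, and so changes $W_t$ by at most $\eta mL$. The sets $C_t\cap S$ and $C_{t+1}\cap S$ have the same type. Hence $W_t(A,C_t)\ge W_t(A,C_{t+1})-5\eta mL$. Passing to the matrix of which $C_{t+1}$ is a core costs at most $\eta mL$. The sizes of $C_t$ and $C_{t+1}$ differ by at most $3\zeta m=\alpha(\eta)m$, so changing the argument of $g$ costs at most another $\eta mL$.

\subsection{Trapping of the cores}

We now show that $\mathcal L$ is exponentially unlikely, adapting the counting argument of Ref.~\cite{Wein}. Define increasing sets $U_t$, starting from $U_1=C_1$. Given $U_t$, put
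\[
D_t=C_t\cap U_t,\qquad
B_t=\{v\in C_{t+1}\setminus U_t:\ W_t(v,D_t)\ge g(|D_t|)+\eps L/2\}.
\]
If $|B_t|\ge\delta m/2$, call $t$ a \emph{growth step} and put $U_{t+1}=U_t\cup B_t$. Otherwise put $U_{t+1}=U_t$. The set $U_t$ is a function of $X_0,\dots,X_t$.

\emph{Step 1: the cores stay almost inside $U_t$.} We claim that $|C_t\setminus U_t|\le\delta m$ for all $t$ on $\mathcal L\cap\mathcal R$. Assume this at time $t$. It suffices to show that $C_{t+1}\setminus(U_t\cup B_t)$ has fewer than $\delta m/2$ elements. Otherwise it contains a set $A$ with $\delta m/2\le|A|\le\delta m$, and
\[
W_t(A,C_t)=W_t(A,D_t)+W_t(A,C_t\setminus U_t)\le|A|\bigl(g(|C_t|)+\eps L/2\bigr)+\eps\delta mL/8 .
\]
With Eq.~(\ref{eq:field}), this gives $\eps\delta/4\le\eps\delta/8+7\eta$, which is false. The claim follows. Using Lemma~\ref{lem:uniform}(i) with parameters $(\eps/8,1)$, we conclude that on $\mathcal L\cap\mathcal R$,
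\begin{equation}
W_t(D_t)\ge W_t(C_t)-\eps mL/8\ge(7\eps/8-\eta)mL .
\label{eq:heavy}
\end{equation}

\emph{Step 2: there are few growth steps.} We bound the probability of $K$ growth steps by a union bound over $U_1$ and over the times and the sets $D_t,B_t$ of the first $K$ of them. There are at most $e^{3mL/2}$ choices of $U_1$ and $T^K$ choices of times. Each $D_t$ is a subset of an already specified set of size at most $Km$, so it has at most $2^{Km}$ choices.

For fixed data, the conditions on different vertices $v\in\bigcup B_t$ involve disjoint sets of matrix positions, because each $v$ is paired only with vertices added before it. Different positions evolve independently, so these conditions are independent. By Eq.~(\ref{eq:tail}), the sum over one set $B_t$ contributes at most
\[
\sum_{i\ge\delta m/2}\binom Ni e^{-i(1+\eps/8)L}\le\sum_{i\ge\delta m/2}\Bigl(\frac{2e}{\delta}e^{-\eps L/8}\Bigr)^i\le e^{-\eps\delta mL/20}.
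\]
The probability of $K$ growth steps is therefore at most $T^K2^{K^2m}e^{-3mL/2}\le T^Ke^{-mL}$.

\emph{Step 3: growth is needed in every time window.} Fix $1\le t\le T-t_0$. Form $\widetilde W$ from $W_{t+t_0}$ by drawing afresh every entry that has not been resampled since time $t$. Then $\widetilde W$ is independent of $U_t$. It is also a perturbation of $W_{t+t_0}$ with parameter $(1-\tau)^{t_0}\le\tau_0$. So $\|W_{t+t_0}-\widetilde W\|\le\eta$, except with probability $2e^{-mL}$.

For fixed $D$ with $|D|\le m$, the Chernoff bound with $\lambda=\eps/4$ gives
\[
\Prob\bigl(\widetilde W(D)\ge\eps mL/2\bigr)\le e^{-\eps^2mL/16}.
\]
Outside a further event of probability $2^{Km}e^{-\eps^2mL/16}$, the condition $|U_t|\le Km$ thus implies that $W_{t+t_0}(D)\le(\eps/2+\eta)mL$ for all $D\subset U_t$ with $|D|\le m$. On $\mathcal L\cap\mathcal R$, Eq.~(\ref{eq:heavy}) then forces $D_{t+t_0}\not\subset U_t$, so there is a growth step in $[t,t+t_0)$.

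\emph{Conclusion.} If there are fewer than $K$ growth steps, then $|U_t|\le Km$ at all times. Step 3, applied at $t=1,1+t_0,\dots,1+(K-1)t_0$, then produces $K$ growth steps. Hence $\mathcal L$ is contained in the union of $\mathcal R^c$ and the exceptional events of Steps 2 and 3. Since $T=O(1/\tau)=O(mL)$, with constants depending only on $\eps$, we get $\Prob(\mathcal L)\le e^{-\kappa_1mL}$ for some $\kappa_1(\eps)>0$. Equation~(\ref{eq:jensen}) gives $q\le M^2e^{-\kappa_1mL/T}$, which proves Theorem~\ref{thm:core}.

For Gaussian entries of variance $L/m$ we have $g(j)=L\sqrt{2j/m}$. Lemma~\ref{lem:peel} and Theorem~\ref{thm:core} then give the barrier $(2\sqrt2/3)mL$ for principal submatrices when $L_0\le L\le m$. This is the analog, for noise-stable algorithms, of the online bound in Ref.~\cite{BGG}.

\subsection{Application to the relaxed MVC problem}\label{sec:apply}

Return to $m=\lceil64\sigma^2n\rceil$. For large $\ell$ and $N$ we have $\ell/2\le L\le\ell\le m$. Put
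\[
W_{uv}=w\,(p-c_{uv})\quad(u\ne v),\qquad w=\sqrt{L/(pm)}\le1 .
\]
Then $\psi(\lambda)\le p(e^{-w\lambda}-1+w\lambda)$, which implies Eq.~(\ref{eq:mgf}). For $u>1$, choose $w\lambda=\ln(u/s^{-1}(u))$ in the definition of $g$, and for $u\le1$ let $\lambda\to\infty$. This gives
\begin{equation}
g(un)\le w\ell\,\bigl(u-s^{-1}(u)\bigr).
\label{eq:gbound}
\end{equation}

Suppose that $|S|=j\le m$ and that $S$ contains no $\eps'$-core. We have $H(S)=j-\gamma p\binom j2+\gamma W(S)/w$. Lemma~\ref{lem:peel} and Eq.~(\ref{eq:gbound}) therefore give
\begin{align}
H(S)&\le\sum_{i=1}^j\bigl(1-\theta s^{-1}(i/n)\bigr)+\gamma pm+\frac{2\eps'\gamma mL}{w}\nonumber\\
&\le\ha(\theta)n+c+2\cdot65^{3/2}\eps'\theta\sigma^3n .
\label{eq:nocore}
\end{align}
The second line uses the monotonicity of $s^{-1}$ and the identity $\int_0^\infty(1-\theta s^{-1}(u))_+\,du=\ha(\theta)$.

Take $\theta_0$ as in Sec.~\ref{sec:gs}. For $\theta\le\theta_0$ we have $\theta\sigma^3\le(1+\theta_0)\sigma$. For $\theta>\theta_0$, lowering the coefficient in $H$ to $\theta_0/\ell$ can only increase $H$. With $\ell,n,m,\sigma$ unchanged, the same calculation gives Eq.~(\ref{eq:nocore}) with $\theta_0$ in place of $\theta$. In that case $\sigma^2\le2$ and $\ha(\theta_0)\le\ha(\theta)+\eps/4$. In both cases there is $\eps'>0$, depending only on $\eps$, such that every set of size at most $m$ and gain at least $(\ha+\eps\sigma)n$ contains an $\eps'$-core.

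It remains to exclude large sets. If $|S|=j>m/2$, then $\E V(S)\ge15j(\ell+1/\gamma)$, whereas $H(S)\ge0$ requires $V(S)\le j/\gamma$. By the Chernoff bound this has probability at most $e^{-6j\ell}$, and $\binom Nj\le e^{j\ell}$. So, except with probability $e^{-m\ell}$, every set of nonnegative gain has size at most $m/2$. In that case both outputs in Eq.~(\ref{eq:chaos}) have size at most $m$, as $\zeta<1/2$.

Replacing larger outputs by $\emptyset$ and applying Theorem~\ref{thm:core} proves Eq.~(\ref{eq:chaos}). The statement about stable algorithms follows because $m$ is proportional to $N$.

\begin{corollary}\label{cor:poly}
Let $\ell\ge\ell_0(\eps)$. Let $f_1,\dots,f_N$ be polynomials in $(c_{uv})$ of degree at most $D=o(N)$, possibly depending on the seed, with $\E\|f\|_2^2=O(N)$. Let $S=\{v:f_v\ge\xi_v\}$, with independent thresholds $\xi_v$ uniform on $[1/2,1]$. Then w.h.p.\ $H(S)<(\ha+\eps\sigma)n$.
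\end{corollary}

\begin{proof}
We may assume $D\ge1$. Resampling multiplies the degree-$i$ orthogonal component by $(1-\tau)^i$, so $\E\|f(G)-f(G')\|_2^2\le2D\tau\,\E\|f\|_2^2$. Hence $\E|S(G)\triangle S(G')|\le2\E\|f(G)-f(G')\|_1=O(N\sqrt{D\tau})$. The choice $\tau=(DN)^{-1/2}$ shows that the algorithm is stable.
\end{proof}

\section{Finite temperatures and Monte Carlo methods}\label{sec:mc}

In this section we apply the threshold to Monte Carlo methods with global feedback, and then compare it with the equilibrium phase diagram.

\subsection{Adaptive penalties and replica exchange}\label{sec:adaptive}

A \emph{controlled local dynamics} is defined as follows. Each vertex carries a state, which may contain its spins in any number of replicas. The initial states are independent of the graph. Each vertex has a Poisson clock of rate one, which is part of the seed. When the clock rings, the vertex updates its state as a function of its own state, the states of its neighbors, the time, the seed, and a control word of $R$ bits. After time $t$, that is, after $t$ sweeps, each vertex decides from its state and the control word whether it belongs to $S$.

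The control word may be an arbitrary function of the graph and the seed. It can thus encode changes of penalty and temperature based on the observed violations, the decisions to exchange replicas, and the choice of the best replica.

\begin{corollary}\label{cor:mc}
If $\ell\ge\ell_0(\eps)$ and $(R+1)e^{ct}=o(N)$, then the gain of every controlled local dynamics is w.h.p.\ less than $(\ha+\eps\sigma)n$. This includes $t=\ln N/(2c)$ and $R=\lfloor N^{1/3}\rfloor$.
\end{corollary}

\begin{proof}
Run the dynamics on $G$ and $G'$ with the same seed and the same word. Call a vertex touched if its neighborhoods in the two graphs differ. Tracing back first disagreements, every vertex at which the runs disagree is the end of a path $v_0,\dots,v_r$ in $G$ with two properties. Only $v_0$ is touched, and the clocks of $v_1,\dots,v_r$ ring in this order before time $t$. These paths do not depend on the word, and their expected number is at most
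\begin{equation}
2\tau cN\sum_{r\ge0}\frac{(ct)^r}{r!}=2\tau cNe^{ct}.
\label{eq:cone}
\end{equation}
Choose $\tau$ with $(R+1)/N\ll\tau\ll e^{-ct}$. W.h.p.\ the two outputs then differ in at most $\zeta m$ vertices, for all words at once. Summing Eq.~(\ref{eq:chaos}) over the words bounds the success probability by $o(1)+2^RC_0e^{-\kappa\tau m\ell}=o(1)$.
\end{proof}

For the penalty sweep, the ordering condition becomes $v_1<\dots<v_r$, and Eq.~(\ref{eq:cone}) holds with $t=1$. The sweep is therefore stable, which completes the proof of Theorem~\ref{thm:main}.

Corollary~\ref{cor:mc} does not restrict the coefficients used during the search. With target $\gamma=1$, it shows that excursions through infeasible states do not improve the factor $1/2$ for the original MVC problem within this class.

\subsection{Equilibrium phase diagram}

Fix $\theta,b>0$, and take $\gamma=\theta/\ell$, $c=e^\ell/\gamma$, and inverse temperature $\beta=b\ell$. Let $Z=\sum_Se^{\beta H(S)}$. Put $\lambda=\beta\gamma=b\theta$ and
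\begin{equation}
u_b=\frac{1+b}{1-e^{-\lambda}},\qquad
\chi=u_bJ(\lambda)=(1+b)\Bigl(1-\frac{\lambda}{e^\lambda-1}\Bigr)=\frac{1+\lambda/\theta}{1+\lambda k},
\end{equation}
with $k$ as in Eq.~(\ref{eq:curve}). The quantity $\chi$ is strictly increasing in $b$ and in $\theta$. Define $b_{\rm d}<b_{\rm c}$ by $\chi=1$ and $\chi=2$, respectively. Both are strictly decreasing in $\theta$.

\begin{theorem}\label{thm:eq}
Fix $\theta,b,\eps>0$, and let $\ell$ be sufficiently large.

(a) W.h.p., $|\ln Z/(n\ell)-f(b)|\le\eps$, where $f(b)=(1+b)u_b/2$ for $b\le b_{\rm c}$ and $f(b)=b\,\hg(\theta)$ for $b\ge b_{\rm c}$.

(b) If $b_{\rm d}<b<b_{\rm c}$, then for every stable algorithm the total variation distance between the law of its output given $G$ and the Gibbs distribution tends to $1$ in probability.
\end{theorem}

\begin{proof}
(a) The expected weight of the sets of size $j=un$ satisfies
\begin{equation}
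\frac{\ln(e^{\beta j}\E Z_j)}{n\ell}\le(1+b)u-\frac{1-e^{-\lambda}}2u^2+\frac1{\theta\ell}+o(1).
\label{eq:annealed}
\end{equation}
The quadratic is maximal at $u_b$, where the bound is attained up to $O(1/\ell)$. For $b<b_{\rm c}$, Markov's inequality and Lemma~\ref{lem:second} with $u=u_b$ give the claim.

At $b=b_{\rm c}$ we have $u_b=2s(k)$ and $1+b=2(1+k\lambda)$. Hence $(1+b)u_b/(2b)=2s(k)(1-\theta k)\le\hg$. On the other hand, $\beta^{-1}\ln Z$ is nonincreasing in $\beta$ and is at least $\max H$. Comparing with values of $b$ just below $b_{\rm c}$ and using Theorem~\ref{thm:main}(a), we obtain equality at $b_{\rm c}$ and the claim for $b\ge b_{\rm c}$.

(b) We use the planting argument of Ref.~\cite{ACO}. Put $r=u_be^{-\lambda}$. The condition $1<\chi<2$ gives $k<1/\theta$ and $s(k)<u_b<2s(k)\le4\sigma^2$. Since $s^{-1}(u)/u$ is strictly increasing for $u>1$, we have $r<s^{-1}(u_b)$.

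For a small $\eta>0$, call $S$ typical if $\bigl||S|/n-u_b\bigr|\le\eta$ and at most $\eta n$ of its vertices have more than $(r+3\eta)\ell$ neighbors in $S$. Under the law of $G$ tilted by $e^{-\lambda V(S)}$, the edges inside $S$ are independent with probability $(1+o(1))pe^{-\lambda}$. If the size condition holds and the degree condition fails, then some $\lceil\eta n\rceil$ vertices have a degree sum that exceeds its mean by $\eta^2n\ell$. By Bernstein's inequality and a union bound over $2^{|S|}$ subsets, this has tilted probability at most $e^{-\kappa_2n\ell}$, with $\kappa_2>0$ independent of $\ell$. Together with Eq.~(\ref{eq:annealed}), Markov's inequality, and part (a), this shows that the typical sets w.h.p.\ have Gibbs probability $1-o(1)$.

Delete the high-degree vertices from a typical set. The remaining set $C$ has size $u'n$ with $|u'-u_b|\le2\eta$. By Eq.~(\ref{eq:gbound}), each $v\in C$ satisfies
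\[
W(v,C)-g(|C|)\ge w\ell\bigl(s^{-1}(u')-r-3\eta\bigr)-o(1).
\]
For small $\eta$, this is at least a positive multiple of $L$ that depends only on $\theta$ and $b$. Summing over $v$ bounds $W(C)$ from below by a multiple of $mL$. So every typical set contains an $\eps'$-core, with $\eps'=\eps'(\theta,b)$, and it has size at most $m/2$. By Theorem~\ref{thm:core}, applied as in Sec.~\ref{sec:apply}, a stable algorithm outputs a typical set with probability $o(1)$.
\end{proof}

The limiting free energy $f$ has a single singularity, at $b_{\rm c}$. The corresponding temperature is asymptotically $1/(b_{\rm c}\ln c)$, and it decreases when the constraints are relaxed. This agrees with the trend found in Ref.~\cite{DH} from the spin-glass susceptibility.

The equilibrium gain $f'(b)=u_b(1-\theta u_be^{-\lambda}/2)$ equals $s(1/\theta)/2$ at $b_{\rm d}$ and $\hg$ at $b_{\rm c}$. By the concavity of $s$ and Proposition~\ref{prop:ratio},
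\begin{equation}
\tfrac12s(1/\theta)<\ha(\theta)<\hg(\theta).
\end{equation}
The sweep therefore reaches energies at which no stable algorithm can produce equilibrium states. A similar success of a greedy algorithm inside a frozen phase was observed for Gaussian submatrices by the replica method~\cite{Erba}.

\section{Conclusion}\label{sec:concl}

We have determined the ground-state energy and the threshold of stable algorithms for the relaxed MVC problem when $\gamma c$ is large. Relaxation narrows the gap between them through the single parameter $\theta=\gamma\ln(\gamma c)$. The threshold coincides with neither of the two equilibrium points $b_{\rm d}$ and $b_{\rm c}$. It is attained by a schedule that starts from hard constraints and weakens them in inverse proportion to time.

These results concern large mean degree, and they do not exclude unstable polynomial-time algorithms. The Monte Carlo bound covers a number of sweeps proportional to $\ln N$. Whether some schedule of penalty and temperature can create a frozen core in polynomial time remains open.

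\appendix

\section{Derivation of Proposition~\ref{prop:ratio}}\label{app:ratio}

The limits follow from $s(0)=1$ and from $s(k)=k+(1+o(1))\sqrt{2k}$ as $k\to\infty$. For small $\theta$, the maximizer in $\hg$ tends to $x=1/2$, which gives Eq.~(\ref{eq:small}).

For monotonicity, consider $r(k)=s/s'=k+1/\lambda$. Its derivative is
\[
r'(k)=1+\frac{e^\lambda-1-\lambda}{\lambda^2}\Bigl(1-\frac\lambda{e^\lambda-1}\Bigr).
\]
Both factors are positive and increase with $\lambda$, so $r$ is increasing and strictly concave in $k$.

Put $t=1/\theta$, $A(t)=\int_0^ts$, and $B(t)=\max_k(t-k)s(k)$, so that $\ha/\hg=A/(2B)$. The maximizer $k_*$ is determined by $z:=t-k_*=r(k_*)$. Hence $B'/B=1/z$ and $z'=r'(k_*)/(1+r'(k_*))$. Strict concavity gives $r(t)<z(1+r'(k_*))$, and so
\[
\frac{d}{dt}\bigl(s(t)z\bigr)=s(t)\Bigl(\frac z{r(t)}+z'\Bigr)>s(t)=A'(t).
\]
Both $sz$ and $A$ vanish as $t\to0$, so $sz>A$. This is the inequality $A'/A>B'/B$.

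\section{Derivation of Lemma~\ref{lem:second}}\label{app:second}

We combine a truncated second moment with concentration, following the idea of Ref.~\cite{Frieze}. Put $Y_S=e^{-\lambda V(S)}/\E e^{-\lambda V(S)}$. Under the law with density $Y_S$, the edges inside $S$ are independent with probability $q=(1+o(1))pe^{-\lambda}\le p$. For every set $C$,
\[
\ln Y_C=\tbinom{|C|}2I-\lambda\Bigl(V(C)-q\tbinom{|C|}2\Bigr),\qquad I=(1+o(1))\,pJ(\lambda),
\]
where $I$ is the relative entropy of one tilted edge variable.

For $|S|=j$, let $\mathcal T_S$ be the event that $|V(C)-q\binom{|C|}2|\le\Delta_0:=2j\sqrt{pj}$ for all $C\subset S$. By Bernstein's inequality, its tilted probability is at least $1-2^{j+1}e^{-2j}\ge1/2$. Also $\lambda\Delta_0=O(j\sqrt\ell)$, because $u\lambda^2\le2\lambda^2/J(\lambda)\le4e^\Lambda$.

Let $Y$ be the average of $Y_S\mathbf 1_{\mathcal T_S}$ over all sets of size $j$, so that $\E Y\ge1/2$. If $|S\cap S'|=i$, then
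\[
\E[Y_S\mathbf 1_{\mathcal T_S}Y_{S'}]=\E[Y_S\mathbf 1_{\mathcal T_S}Y_{S\cap S'}]\le e^{ijI/2+\lambda\Delta_0}\le e^{i(1-\eta/2)\ell+\lambda\Delta_0}.
\]
The fraction of pairs with this overlap is at most $\binom ji(j/N)^i$, and $j/N\le\Lambda(1+\ell)e^{-\ell}$. Hence $\E Y^2\le2^je^{\lambda\Delta_0}$. By the Paley-Zygmund inequality, $Y\ge1/4$ with probability at least $e^{-O(j\sqrt\ell)}$. On this event,
\[
\min_{|S|=j}V(S)\le q\tbinom j2+\Delta_0,\qquad Z_j\ge\tfrac14\E Z_j .
\]

We use the following inequality of Boucheron, Lugosi, and Massart~\cite{BLM}. Let $F$ be a function of independent variables, and let $F^{(i)}$ be its value after the $i$th variable is resampled. If $\sum_i\E'(F^{(i)}-F)_+^2\le v$ always, where $\E'$ averages over the new variables, then $\Prob(F<\E F-y)\le e^{-y^2/(4v)}$. The Efron-Stein inequality also gives $\operatorname{Var}F\le v$.

Take $F=\min_{|S|=j}V(S)$ or $F=-\lambda^{-1}\ln Z_j$. Deleting an edge does not increase $F$. Adding an edge increases $F$ by at most the probability that both its ends lie in $S$. Here $S$ is a fixed minimizer in the first case. In the second case $S$ has weight $e^{-\lambda V(S)}/Z_j$, and we use Jensen's inequality. These probabilities sum to $\binom j2$, so we may take $v=pj^2/2$. A level below which $F$ falls with probability $e^{-O(j\sqrt\ell)}$ is therefore w.h.p.\ exceeded by at most $O\bigl((pj^3\sqrt\ell)^{1/2}\bigr)=O(\Delta)$. This proves the lemma.

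\section{Derivation of Lemma~\ref{lem:uniform}}\label{app:uniform}

Put $\lambda=5/\eta$. By concavity, $|i-j|\le\alpha m$ implies
\[
|g(i)-g(j)|\le g(\alpha m)\le L(1+\alpha\lambda^2e^\lambda)/\lambda,
\]
which is at most $\eta L$ for small $\alpha$. Below we use that for large $L$ there are at most $e^{3\mu mL/2}$ sets of size at most $\mu m$.

(i) The sum $W(A,B)$ involves at most $\alpha\mu m^2$ independent entries, each with coefficient $1$ or $2$. For small $\alpha$,
\[
\ln\E e^{\pm\lambda W(A,B)}\le4\alpha\lambda^2e^{2\lambda}\mu mL\le\mu mL .
\]
The Chernoff and union bounds give a failure probability of at most $2e^{(3+1-5)\mu mL}$.

(ii) Since $L\le m$,
\[
\ln\E e^{y(W_{12}-W'_{12})}\le\tau\bigl(e^{\psi(y)+\psi(-y)}-1\bigr)\le\tau\frac Lm\exp\bigl(2y^2e^{|y|}\bigr).
\]
For $\tau\le\alpha$ with $\alpha$ small, the calculation in (i) applies to $W-W'$ with $\mu=1$ and all $|A|,|B|\le m$.

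(iii) This is a probabilistic form of the weak regularity lemma of Frieze and Kannan~\cite{FK}. We may enlarge $S$ to size $m$. For a function $f$ on $S\times S$, write $\langle W,f\rangle=\sum_{u,v\in S}W_{uv}f(u,v)$. For a partition $\mathcal P$ of $S$, let $f_{\mathcal P}$ be the average of $f$ over the blocks of $\mathcal P\times\mathcal P$.

Start from the trivial partition $\mathcal P_0$. At step $i$, look for sets $A_i,B_i\subset S$ and a sign such that
\[
f_i=\pm\bigl(\mathbf 1_{A_i\times B_i}-(\mathbf 1_{A_i\times B_i})_{\mathcal P_{i-1}}\bigr)
\qquad\text{satisfies}\qquad\langle W,f_i\rangle>\eta mL/4 .
\]
If they exist, let $\mathcal P_i$ be the refinement of $\mathcal P_{i-1}$ by $A_i$ and $B_i$. Otherwise stop. We show that the process is unlikely to last $r=\lceil(88/\eta)^2\rceil$ steps for any $S$.

Fix $S$, the sets, and the signs. For large $L$ there are at most $\binom Nm(2\cdot4^m)^r\le e^{2mL}$ choices. Under the uniform measure on $S\times S$, the $f_i$ are martingale differences bounded by $1$. By Azuma's bound, the average of $e^{yf}$ for $f=r^{-1/2}\sum_{i\le r}f_i$ is at most $e^{y^2/2}$. The average of $f^2e^{|f|}\le e^{2|f|}$ is thus at most $2e^2<16$. By the convexity of $\psi$ and Eq.~(\ref{eq:mgf}),
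\[
\ln\E e^{\langle W,f\rangle/2}\le\frac12\sum_{u,v\in S}\psi(f(u,v))\le8mL .
\]
If the process lasts $r$ steps, then $\langle W,f\rangle/2>11mL$. Summed over all choices, this has probability at most $e^{-mL}$. In addition, $\ln\E e^{\pm W(A,B)/2}\le3mL$ for $|A|,|B|\le m$, so $\|W\|\le16$ except with probability $2e^{-2mL}$.

Outside these events, every $S$ has a partition into at most $4^r$ parts $P_i$ such that
\[
\Bigl|W(A,C)-\sum_{i,j}\frac{|A\cap P_i|}{|P_i|}\,\frac{|C\cap P_j|}{|P_j|}\,W(P_i,P_j)\Bigr|\le\frac{\eta mL}4\qquad(A,C\subset S).
\]
Define the type of $C$ by rounding each ratio $|C\cap P_j|/|P_j|$ down to a multiple of $\eta/64$. The number of types is bounded in terms of $\eta$. For two sets of the same type, the sizes differ by at most $\eta m/64$. By bilinearity, the double sums differ by at most $2(\eta/64)\|W\|mL\le\eta mL/2$. This proves (iii).

\end{document}
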